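# Good Turing All the Way Down: Optimal Probability Estimation over Taxonomies

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlitsky, Santhanam and Zhang showed that an i.i.d. sample over an unknown alphabet can be predicted with diminishing attenuation: per symbol, an estimator can asymptotically match the best distribution in hindsight. We ask whether this survives when each observation is classified at $d$ nested ranks, such as family, genus and species. It does, but barely. The logarithm of the least sequence attenuation, of order $n^{1/3}$ for one rank, has order $n/(\ln n)^2$ for two ranks and $n/(\ln\ln n)^2$ for three, with one more logarithm for each further rank. We determine it to within a factor $1+o(1)$, uniformly in $d$, as a transform of the one-rank attenuation. The symbol attenuation tends to one exactly when $\ln^*n-d\to\infty$, and beyond this threshold it grows linearly in $d-\ln^*n$. We also extend the Good-Turing formula to taxonomies. This gives polynomial-time estimators whose attenuation diminishes at every fixed depth, and is optimal to first order at every fixed depth of four or more.

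## 1. Introduction

A good guide seldom gives an animal only one name. The first animal you meet is a plains zebra. The second is a Grévy's zebra, a new species in a familiar genus. The third is a giraffe, and even its family is new. Before the fourth appears, you would like a probability for every place it might take in the growing classification.

For a single rank this is the problem of Good and Turing [5]. Orlitsky, Santhanam and Zhang [11] judged an estimator by its *sequence attenuation*, the largest factor by which some distribution can beat it on a sample of size $n$. They constructed estimators for which the $n$th root of this factor, the *symbol attenuation*, tends to one. Their motivating examples classify animals first by species and then by DNA sequence. These classifications are nested, and we ask what it costs to predict several nested classifications at once.

Let $\rho_d(n)$ be the logarithm of the least sequence attenuation for $d$ ranks. For one rank, $\rho_1(n)$ is at least of order $n^{1/3}$ [11, 12], and this is tight up to logarithmic factors [1]. The same is true on average [2]. Related guarantees for estimating a single distribution appear in [13, 7].

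For nested data there are Bayesian models [3] and representation theorems [4], but we know of no published analysis of attenuation. The counting argument of [11], combined with the enumeration of trees of given depth by Pach, Pluhár, Pongrácz and Szabó [14], gives $\rho_d(n)=O(n/\ln_{d-1}n)$ for fixed $d\ge2$. Here $\ln_j$ is the $j$-fold iterated logarithm. This bound turns out not to be tight. Our main result, Theorem 12, is
$$\rho_d(n)=(1+o(1))\,n\,\beta(\ln_{d-1}n),\qquad \beta(L):=\max_{s\ge1}\frac{\rho_1(s)-L}{s}=\Theta(L^{-2}),$$
uniformly in $d\ge 2$ as $\ln_{d-1}n\to\infty$.

In Section 3 we show that classifications that are not nested have infinite attenuation. We also show that running a separate estimator at each node of a taxonomy cannot give diminishing attenuation.

In Section 4 we derive a Good-Turing formula for taxonomies, and then prove the sharp upper bound for two ranks, which is the hardest case. Section 5 gives the matching lower bound, and shows that the same orders of growth hold on average.

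In Section 6 we treat all depths, attain the optimum in polynomial time for $d\ge4$, and determine how many ranks a sample can support. Section 7 gives examples.

We do not evaluate the constant in $\beta(L)=\Theta(L^{-2})$, and for $d=2,3$ our optimal estimators are not efficient.

## 2. Definitions and preliminary results

Logarithms are natural, $\ln_0n=n$, and $\ln^*n$ is the least $j$ with $\ln_jn\le1$. The letter $C$ denotes absolute constants.

**Patterns** A depth-$d$ *source* is a distribution on $\mathbb R^d$. Two observations *agree at rank $j$* if their first $j$ coordinates coincide. The *pattern* $\psi$ of $n$ observations is the resulting chain of $d$ nested partitions of $\{1,\dots,n\}$. Depth one is the setting of [11]. At depth zero there is one pattern of each length.

At any depth, we call the classes of the coarsest partition *genera*. A genus $g$ carries a depth-$(d-1)$ pattern of length $|g|$, also denoted $g$.

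Let $\hat p(\psi)$ be the supremum over sources of the probability that an i.i.d. sample has pattern $\psi$. Quantizing the coordinates ever more finely shows that finitely supported sources give the same supremum. We often use the following *conditional independence*: given the first coordinates of the observations, the patterns of the genera are independent, and each is generated by a depth-$(d-1)$ source.

**Shapes** Two patterns have the same *shape* if a permutation of the sample takes one to the other. A depth-$d$ shape is thus a multiset of nonempty depth-$(d-1)$ shapes. Let $N(\psi)$ count the patterns with the shape $\tau$ of $\psi$. These patterns are equiprobable, so the maximum probability of $\tau$ is $\hat P(\tau)=N(\psi)\hat p(\psi)$.

**Attenuation** An *estimator* assigns to each pattern a distribution on its extensions by one observation. The product of its successive predictions is $q(\psi)$. As in [11], put
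$$R^n(q)=\max_{|\psi|=n}\frac{\hat p(\psi)}{q(\psi)},\qquad R^*(q)=\limsup_{n\to\infty} R^n(q)^{1/n}.$$
By Shtarkov's argument [16], the least value of $R^n(q)$ is
$$Z_d(n)=\sum_{|\psi|=n}\hat p(\psi)=\sum_{|\tau|=n}\hat P(\tau),$$
attained by $q=\hat p/Z_d(n)$. We set $\rho_d(n)=\ln Z_d(n)$. This is nonnegative, and nondecreasing in both $d$ and $n$. Mixing the optimal estimators over $n$ gives a single estimator with $R^n(q)\le n(n+1)Z_d(n)$ for all $n$.

Let $\bar\rho_d(n)\le\rho_d(n)$ be the minimax Kullback-Leibler divergence between the law of the pattern and $q$. By the redundancy-capacity theorem [10], it equals the supremum over priors of the mutual information between source and shape.

**Preliminary results** The number $T_d(n)$ of shapes of size $n\ge1$ satisfies
$$e^{-n}T_d(n)\le Z_d(n)\le T_d(n)\le(d+1)^{n-1}.\tag{1}$$
For the first inequality, sample uniformly from $n$ individuals forming the given shape. Each is drawn exactly once with probability $n!/n^n\ge e^{-n}$. For the last, list the sample so that all classes are contiguous, and record the number of ranks at which each neighbouring pair agrees.

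We use the lower bounds of [11, Theorem 6] (see also [12]) and of [2]:
$$\rho_1(n)\ge(\tfrac32-o(1))n^{1/3},\qquad \bar\rho_1(n)=\Omega(n^{1/3}).\tag{2}$$
We also use the fact that the integers up to $n$ have $e^{O(\sqrt n)}$ partitions in all [8].

## 3. Unbounded and constant attenuation

### 3.1. Crossed classifications

Suppose that each animal is classified by species and by habitat, so that a pattern is an arbitrary pair of partitions.

**Theorem 1** For two crossed classifications, every estimator has $R^*(q)=\infty$.

**Proof** There are $n^{n-o(n)}$ partitions of an $n$-set. Hence there are at least $n^{2n-o(n)}/n!=n^{n-o(n)}$ shapes of pairs. The first inequality in (1) holds with the same proof. □

### 3.2. Rank-by-rank estimators

At depth two it is natural to predict the genus with a depth-one estimator $q_0$, and the species with a separate copy of an estimator $q_1$ inside each genus. If $\pi$ is the pattern of genera, this gives $q(\psi)=q_0(\pi)\prod_gq_1(g)$. The nested Chinese restaurant process [3] with fixed parameters has this form.

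**Theorem 2** Every such estimator has $R^*(q)>1.22$.

**Proof** Let $p$ be uniform on $\lceil n/2\rceil$ genera. The number of genera seen at least twice, divided by $n$, tends in probability to $(1-3e^{-2})/2>0.29$. So for large $n$, some $\pi$ with at least $0.29n$ such genera has $p(\pi)>q_0(\pi)/2$.

One of $q_1(11)$ and $q_1(12)$ is at most $1/2$. In the first case give each genus a single species, and in the second a continuum of species. Then $\pi$ determines $\psi$, and $\hat p(\psi)/q(\psi)\ge2^{0.29n-1}$. □

## 4. Diminishing attenuation

### 4.1. A Good-Turing formula for taxonomies

To escape Theorem 2, an estimator must learn about one genus from the others. Ours counts genera of each shape, as Good and Turing count species of each multiplicity. The smoothing and the potential method extend those of [11].

A *potential* is a nonnegative function $W$ on patterns that depends only on shape, is at most one on the empty pattern, and satisfies $\sum_{\psi'}W(\psi')\le W(\psi)$. The sum is over the extensions of $\psi$ by one observation. A positive potential defines an estimator $q(\psi'\mid\psi)\propto W(\psi')$, and then $q\ge W$.

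Let $V$ be a positive depth-$(d-1)$ potential. Fix an integer $s\ge1$, and put
$$c=(d+1)^s,\qquad B=5sc^2,\qquad f(\varphi)=\max(\varphi,c).$$
The *type* of a genus $g$ is its shape if $|g|\le s$, and its size otherwise. Let $\varphi_t$ count the genera of type $t$. Put $v(g)=|g|!/N(g)$ if $|g|\le s$, and $v(g)=|g|!\,V(g)$ otherwise. For $|\psi|=n$ define
$$U(\psi)=\prod_gv(g)\prod_t\prod_{i=1}^{\varphi_t}f(i),\qquad W_s(\psi)=\frac{U(\psi)}{\prod_{i=0}^{n-1}\big((1+2/c)i+B\big)}.$$
The ratio $U(\psi')/U(\psi)$ equals $f(\varphi_1+1)$ for a new genus. When a genus $g$ of type $t$ grows into $g'$ of type $t'$, it equals
$$\frac{v(g')}{v(g)}\cdot\frac{f(\varphi_{t'}+1)}{f(\varphi_t)}.\tag{3}$$
For $d=1$ and $V\equiv1$, this is the rule $(r+1)f(\varphi_{r+1}+1)/f(\varphi_r)$ of [11].

**Lemma 3** $W_s$ is a potential, and
$$\ln\frac{\hat p(\psi)}{W_s(\psi)}\le\sum_{g:|g|>s}\ln\frac{\hat p(g)}{V(g)}+\frac{2n}c+B\ln(n+1).$$

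**Proof** We sum the ratios $U(\psi')/U(\psi)$ according to the type $t'$ created.

Suppose $t'$ has size $r+1$, where $1\le r\le s$. Use $\varphi_t\le f(\varphi_t)$ and $1/v(g)=N(g)/r!$. The factor $N(g)$ turns the sum over shapes $t$ into a sum over all patterns of length $r$. So the contribution of $t'$ is at most
$$\frac{f(\varphi_{t'}+1)}{r!}\sum_{\text{patterns }g'\text{ of type }t'}v(g')\le(r+1)(\varphi_{t'}+c).$$
For $r=s$ we used that $V$ sums to at most one at each length. The final bound also holds for a new genus, with $r=0$. By (1) there are at most $c$ types of size at most $s+1$. Together they contribute at most $\sum_{|t|\le s+1}|t|\varphi_t+(s+1)c^2$.

For $r>s$, growth from size $r$ to $r+1$ contributes at most
$$(r+1)\frac{\varphi_r}{f(\varphi_r)}f(\varphi_{r+1}+1)\le(r+1)\Big(\min(\varphi_r,c)+(\varphi_{r+1}-c)_++\frac{\varphi_{r+1}}c\Big).$$
Splitting at $r=c$ gives $\sum_{r>s}\min(\varphi_r,c)\le c^2+n/c$. These terms therefore total at most $\sum_{r\ge s+2}r\varphi_r+(s+1)c+c^2+2n/c$. All the ratios sum to at most $(1+2/c)n+B$, so $W_s$ is a potential.

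Now erase from $\psi$ the inner patterns of the genera larger than $s$. The remaining structure is fixed by
$$H=\prod_t\varphi_t!\prod_{|g|\le s}\frac{|g|!}{N(g)}\prod_{|g|>s}|g|!$$
permutations of the sample, so its probability is at most $H/n!$. Conditional independence gives $\hat p(\psi)\le(H/n!)\prod_{|g|>s}\hat p(g)$. On the other hand, $U(\psi)\ge H\prod_{|g|>s}V(g)$, and the denominator of $W_s$ is at most $e^{2n/c}\,n!\,(n+1)^B$. □

We remove the parameter $s$ by mixing. A pattern of length $i$ has at most $di+1$ extensions, so $u_n=\prod_{i<n}(di+1)^{-1}$ defines a potential. To *delay* a potential $W$ by $m$, replace it by $u_n$ at lengths $n\le m$ and by $u_mW$ at greater lengths. The result is again a potential.

Let $\mathcal GV$ be the mixture of the $W_s$ with weights $1/(s(s+1))$, where $W_s$ is delayed by $s$. At length $n$, only the $W_s$ with $s<n$ need to be evaluated. Isomorphism testing and automorphism counting for rooted trees take polynomial time. Hence $\mathcal GV$ is computable in polynomial time given $V$.

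Write $\eta(W,n)=\frac1n\max_{|\psi|=n}\ln(\hat p(\psi)/W(\psi))$, which is nonnegative. Take $s=s_n=\lfloor\ln n/(3\ln(d+1))\rfloor$ in Lemma 3. For fixed $d$, and uniformly in $V$, this gives
$$\eta(\mathcal GV,n)\le\sup_{m>s_n}\eta(V,m)+O(n^{-1/4}).\tag{4}$$
Start from $W^{(0)}\equiv1$ and put $W^{(d)}=\mathcal GW^{(d-1)}$. Induction on (4) proves the following.

**Theorem 4** For every fixed $d\ge1$, the estimator $q$ defined by $W^{(d)}$ runs in polynomial time, and
$$\tfrac1n\ln R^n(q)\le\eta(W^{(d)},n)=O\big((\ln_{d-1}n)^{-1/4}\big).$$
In particular, $R^*(q)=1$. □

### 4.2. Covering one rank

The sharp bound requires a description of depth-one sources that does not lose the logarithmic factors of [1]. As in [2, 1], we use Poisson sampling and group symbols of similar probability.

For a family $\mathcal P$ of laws on a countable set, let $S(\mathcal P)=\sum_x\sup_{P\in\mathcal P}P(x)$. This quantity is subadditive over unions, submultiplicative over independent components, and does not increase under a fixed map.

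Say that $\mathcal P$ is *$(D,A)$-covered* if there are at most $D$ measures, each of mass at most $A$, such that every $P\in\mathcal P$ is pointwise at most some convex combination of them. Then $S(\mathcal P)\le DA$. Covers obey the following rules.

- A fixed map preserves $D$ and $A$.
- For independent components, both parameters multiply.
- For unions, the $D$'s add and the largest $A$ is kept.
- The multiset of $m$ independent variables with laws in $\mathcal P$ is $((m+1)^D,A^m)$-covered.

For the last rule, expand the product of the convex combinations. Once order is forgotten, each term depends only on how often each covering measure occurs.

Let $\mathcal P_d(s)$ consist of the laws of the shape of a sample of size $\mathrm{Poi}(\lambda)$, $0\le\lambda\le s$, from a finitely supported depth-$d$ source. The genera are now independent. The expected size of a genus is its *intensity*. Stirling's bound gives
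$$Z_d(n)\le e\sqrt n\,S(\mathcal P_d(n)).\tag{5}$$

**Rare genera** Let $d\le2$. By (1), the pointwise supremum of the laws in $\mathcal P_d(2)$ has mass at most $\sum_{k>K}6^k/k!$ on shapes larger than $K$. This is at most $s^{-4}$ for some $K=o(\ln s)$. Adding this tail to each point mass on a shape of size at most $K$ gives an $(s^{o(1)},1+s^{-4})$-cover of $\mathcal P_d(2)$.

Genera of intensity below one, with total intensity at most $s$, can be grouped into $\lfloor s\rfloor+1$ possibly empty bundles of intensity at most two. Their joint shape is therefore
$$\big(\exp(s^{o(1)}),\ \exp(2s^{-3})\big)\text{-covered}.\tag{6}$$

**Lemma 5** For integers $i\ge1$ and $0<\epsilon\le1/2$, the Poisson laws with mean in $[i^2,(i+1)^2]$ are $(C\ln^2(1/\epsilon),1+\epsilon)$-covered.

**Proof** Let $K=\lceil C\ln(1/\epsilon)\rceil$ with $C$ large. Write $x=i^2+ai+y$ with integers $a$ and $0\le y<i$. Put $t=\ln(\lambda/i^2)\in[0,2/i]$. Then
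$$\mathrm{Poi}_\lambda(x)=e^{i^2-\lambda+t(i^2+ai)}\,\mathrm{Poi}_{i^2}(x)\,e^{ty}.$$
Since $0\le ty\le2$, replacing $e^{ty}$ by $\sum_{b\le K}(ty)^b/b!$ lowers this expression by a factor of at most $1+\epsilon/2$.

Let $\nu_{a,b}$ be the probability measure proportional to $\mathrm{Poi}_{i^2}(x)y^b$ on the $x$ with the given $a$, omitting those that vanish. It does not depend on $\lambda$. On $|a|\le K$, the truncated expression is a nonnegative combination of the $\nu_{a,b}$ with $b\le K$, of total weight at most one.

On $a>K$ the supremum over $\lambda$ is attained at $(i+1)^2$, and on $a<-K$ it is attained at $i^2$. By Bernstein's inequality these two tails have total mass at most $\epsilon/2$. Adding them to each $(1+\epsilon/2)\nu_{a,b}$ gives the cover. □

**Lemma 6** For $s\ge2$ and $s^{-3}\le\delta\le1$, the family $\mathcal P_1(s)$ is $(D,A)$-covered with
$$\ln D\le Cs^{1/3}\ln^2(e/\delta),\qquad\ln A\le C\delta s^{1/3}.$$

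**Proof** Symbols of intensity below one are handled by (6). Let $m_i$ symbols have intensity in $[i^2,(i+1)^2)$, so that $\sum_{i\ge1}i^2m_i\le s$. With $u=s^{-2/3}$, the number of such sequences is at most
$$e^{us}\prod_{i\ge1}(1-e^{-ui^2})^{-1}\le e^{us+C/\sqrt u}=e^{O(s^{1/3})}.$$
We may therefore fix the sequence.

For each $m_i\ge1$, apply Lemma 5 with $\epsilon=\delta/(m_i+1)$, followed by the multiset rule. This contributes at most $Cm_i^{1/4}\ln^2(e/\delta)$ to $\ln D$, and at most $\delta\le\delta m_i^{1/4}$ to $\ln A$. Finally, with $I=s^{1/3}$, Hölder's inequality gives
$$\sum_im_i^{1/4}\le s^{1/4}\Big(\sum_{i\le I}i^{-2/3}\Big)^{3/4}+\sum_{i>I}m_i\le4s^{1/3}.\qquad\square$$

Taking $\delta=1$ and using (5) and (2) gives $\rho_1(s)=\Theta(s^{1/3})$. Hence the function $\beta(L)=\max_s(\rho_1(s)-L)/s$ is positive, and as $L\to\infty$,
$$(\tfrac12-o(1))L^{-2}\le\beta(L)\le CL^{-2}.\tag{7}$$
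The lower bound comes from $s=\lceil L^3\rceil$. A maximizing $s$ has $\rho_1(s)>L$ and $\rho_1(s)/s\ge\beta(L)$, so it is $\Theta(L^3)$.

As a maximum of decreasing linear functions, $\beta$ is decreasing and convex. Thus $0\le\beta(L)-\beta((1+\epsilon)L)\le2\epsilon\beta(L/2)$, and by (7),
$$\beta(L')\sim\beta(L)\quad\text{whenever }L'\sim L\to\infty.\tag{8}$$

### 4.3. Two ranks

A genus of size $s$, predicted alone, costs $\rho_1(s)$. We show that the presence of the other genera saves about $\ln n$ on each one.

**Theorem 7**
$$\rho_2(n)\le n\beta(\ln n)+O\!\left(\frac{n\ln\ln n}{(\ln n)^{5/2}}\right).$$

**Proof** Put $L=\ln n$ and $\gamma=e^{\beta(L)}-1=\beta(L)+O(L^{-4})$. By (5) it suffices to bound $\ln S(\mathcal P_2(n))$. We split the genera by intensity and add the contributions of the independent parts.

*Small genera* have intensity at most $L^{5/2}$. Those of intensity below one contribute $n^{o(1)}$, by (6). There are at most $n$ others, and we pad them to exactly $n$ with empty genera. Lemma 6, with $s=L^{5/2}$ and $\delta=s^{-3}$, gives $D=n^{o(1)}$ and $\ln A=O(L^{-6})$. By the multiset rule they contribute $O(nL^{-6})$.

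Among the remaining genera, let $m_\ell$ have intensity in $(\ell-1,\ell]$. Then
$$\sum_\ell m_\ell\le nL^{-5/2},\qquad\sum_\ell\ell m_\ell\le n(1+L^{-5/2}).\tag{9}$$
There are $e^{O(\sqrt n)}$ such sequences, so we fix one.

The law of the shape of a genus in class $\ell$ is pointwise at most $w(\tau)=e\,\mathrm{Poi}_\ell(|\tau|)\hat P(\tau)$. The definition of $\beta$ gives $Z_1(k)\le ne^{k\beta(L)}$ for all $k$. Hence the mass $S_\ell$ of $w$ satisfies
$$S_\ell\le e\,n\,e^{\gamma\ell}.\tag{10}$$

*Large genera* have $\ell>L^4$. By (10), each contributes at most $\gamma\ell+L+1$. The terms $L+1$ total $O(nL^{-3})$.

*Medium genera* have $\ell\le L^4$. For these we must remove the factor $n$ from (10). Fix $\ell$ with $m=m_\ell\ge1$. Let $P_1,\dots,P_m$ be the laws of the shapes in this class, and let $\bar P$ be their average. List the shapes in uniformly random order. The list $(\tau_1,\dots,\tau_m)$ has probability
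$$\frac1{m!}\sum_{\sigma}\prod_iP_{\sigma(i)}(\tau_i)\le\frac{m^m}{m!}\prod_i\bar P(\tau_i)\le e^m\prod_i\bar P(\tau_i).\tag{11}$$
(Finer comparisons of this kind are studied in [6].) We will dominate $\bar P$ by one of a small set of measures.

Let $h=6\ell$, and let $\mathcal X$ be the set of depth-one shapes of size at most $h$. By (1), $|\mathcal X|\le2^h$ and
$$w(\mathcal X^c)\le e\,2^{-h}\,\mathbb E\,4^{\mathrm{Poi}(\ell)}=e^{3\ell+1}64^{-\ell}\le1.$$

By inclusion-exclusion, the probability of a depth-one pattern of length at most $h$ is a signed sum of at most $h!$ terms. Each term is a product of at most $h$ power sums $\sum_jp_j^r\in[0,1]$ with $1\le r\le h$. So for $\tau\in\mathcal X$, the probability $P_i(\tau)$ is an $e^{O(h\ln h)}$-Lipschitz function of these $h$ power sums and the intensity. Consequently there is a net of $e^{O(h^3)}$ laws that approximates every possible $P_i$ within $2^{-h}$ at each point of $\mathcal X$.

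We now use Maurey's sampling method [15]. Let $M=\lceil nL^{-20}\rceil$, and let $P'$ be the average of $M$ independent uniform choices from $P_1,\dots,P_m$. The ratios $P_i(\tau)/w(\tau)$ lie in $[0,1]$. If $\bar P(\tau)\ge8hw(\tau)/M$, the Chernoff bound gives
$$\Pr\{P'(\tau)<\bar P(\tau)/2\}\le e^{-h}.$$
Since $2^he^{-h}<1$, some choice has $\bar P\le2P'+8hw/M$ throughout $\mathcal X$. Replace the $M$ chosen laws by their net points, and call the new average $P''$. Then
$$\bar P\le Q:=2P''+2^{1-h}\mathbf 1_{\mathcal X}+\frac{8h}Mw+w\mathbf 1_{\mathcal X^c}.$$

There are $e^{O(h^3M)}=e^{O(nL^{-8})}$ possible measures $Q$. By (10), each has mass at most $5+8hS_\ell/M\le CL^{24}e^{\gamma\ell}$. Bound the supremum of (11) by $e^m\sum_Q\prod_iQ(\tau_i)$ and sum over lists. This shows that class $\ell$ contributes at most
$$m_\ell\big(\gamma\ell+O(\ln L)\big)+O(nL^{-8}).$$

There are at most $L^4$ medium classes. Adding all contributions and using (9) proves the theorem. □

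## 5. Lower bounds on attenuation

The saving of $\ln n$ per genus is essentially the largest possible, because $k$ genera can be ordered in only $k!$ ways.

**Lemma 8** For $d\ge1$ and integers $8\le s\le n$,
$$\rho_{d+1}(n)\ge\lfloor n/s\rfloor\big(\rho_d(s)-\ln n\big),\qquad\bar\rho_{d+1}(n)\ge\lfloor n/s\rfloor\big(\tfrac12\bar\rho_d(s)-\ln n\big).$$

**Proof** Let $k=\lfloor n/s\rfloor$, and use $k$ equiprobable genera. A sample of size $ks$ splits equally among them with probability
$$\frac{(ks)!}{s!^kk^{ks}}\ge(e\sqrt s)^{-k}.$$
Given shapes $\tau_1,\dots,\tau_k$ of size $s$, choose the source inside genus $j$ to approach $\hat P(\tau_j)$. Their multiset then has maximum probability at least $(e\sqrt s)^{-k}\prod_j\hat P(\tau_j)$. Each multiset comes from at most $k!\le k^k$ lists, so
$$Z_{d+1}(n)\ge Z_{d+1}(ks)\ge\Big(\frac{Z_d(s)}{ek\sqrt s}\Big)^k\ge\Big(\frac{Z_d(s)}n\Big)^k.$$

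For the second bound, draw the $k$ inner sources independently from a prior whose information at size $s$ approaches $\bar\rho_d(s)$. Take $n$ observations, and let $Y$ be the list of the $k$ genus shapes. The genus sizes are independent of the sources. Each is at least $s$ with probability at least $1/2$, since a binomial median is at least the integer part of the mean [9].

Information is nondecreasing in the sample size. Conditioning on the sizes therefore shows that $Y$ carries, in the limit, information at least $k\bar\rho_d(s)/2$ about the source. Given the overall shape, $Y$ takes at most $k!$ values. Passing to that shape loses at most $k\ln n$. □

**Theorem 9** We have $\rho_2(n)\ge(1-o(1))n\beta(\ln n)$. For every fixed $d\ge2$,
$$\bar\rho_d(n)=\Omega\big(n/(\ln_{d-1}n)^2\big).$$

**Proof** For the first claim, apply Lemma 8 with the $s=\Theta(\ln^3n)$ that attains $\beta(\ln n)$. For the second at $d=2$, use (2) and take $s$ to be a large multiple of $\ln^3n$. Then induct on $d$ with $s=\lceil\ln^2n\rceil$. □

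## 6. Deep taxonomies

### 6.1. The optimal attenuation

Write $a_d(x)=\sup_{m\ge x}\rho_d(m)/m$.

**Lemma 10** If $x\ge8$, $z\ge1$ and $(d+1)^z\le\sqrt x$, then
$$a_{d+1}(x)\le a_d(z)+\frac{C\ln x}{\sqrt x}.$$

**Proof** The shape of a sample of size $m\ge x$ is determined by a record with three parts.

The first part gives the number of genera of each shape of size below $z$. By (1), it takes at most $(m+1)^{\sqrt m}$ values. The second gives the sizes $m_1\ge m_2\ge\cdots$ of the other genera, and takes $e^{O(\sqrt m)}$ values. The third lists their shapes $\tau_i$, with ties in size broken by first appearance.

By conditional independence, a record has probability at most $\prod_i\hat P(\tau_i)$. Summing over the third part gives $\prod_iZ_d(m_i)\le e^{ma_d(z)}$. □

**Lemma 11** There is an absolute constant $y_0$ with the following property. If $b,j\ge1$, $y=\ln_jn\ge y_0$ and $b\le y^6$, then, with $s=\lceil y^4\rceil$,
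$$\frac{\rho_b(s)}s-Cy^{-3}\le\frac{\rho_{b+j}(n)}n\le a_b(\sqrt y)+Cy^{-3}.$$

**Proof** For $0\le i\le j$, put $y_i=\ln_in$ and $d_i=b+j-i$. Backward induction gives $d_i\le y_i^6$. Let $n_0=n$, and $n_i=\lceil y_i^4\rceil$ for $i\ge1$. By Lemma 8,
$$\frac{\rho_{d_i}(n_i)}{n_i}\ge\frac{\rho_{d_{i+1}}(n_{i+1})}{n_{i+1}}-\frac{\rho_{d_{i+1}}(n_{i+1})}{n_i}-\frac{\ln n_i}{n_{i+1}}.$$
Both subtracted terms are $O(y_{i+1}^{-3})$, by (1) and $y_{i+1}\le\ln n_i\le5y_{i+1}$.

For large $y_0$, Lemma 10 applies at depth $d_{i+1}$ with $x=\sqrt{y_i}$ and $z=\sqrt{y_{i+1}}$. It gives
$$a_{d_i}(\sqrt{y_i})\le a_{d_{i+1}}(\sqrt{y_{i+1}})+O(y_{i+1}^{-3}).$$
Chain these inequalities over $i<j$, and use $\sum_{i=1}^jy_i^{-3}\le2y^{-3}$. □

**Theorem 12** Uniformly in $d\ge2$, as $\ln_{d-1}n\to\infty$,
$$\rho_d(n)=(1+o(1))\,n\,\beta(\ln_{d-1}n)=\Theta\!\left(\frac n{(\ln_{d-1}n)^2}\right).$$

**Proof** For $d=2$, combine Theorems 7 and 9 with (7).

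For $d=3$, use Lemma 8 with $s=\lceil\ln n\,(\ln_2n)^3\rceil$, and Lemma 10 with $x=n$ and $z=\frac13\ln n$. Both $\ln s$ and $\ln z$ are asymptotic to $\ln_2n$, and the errors per symbol are $O((\ln_2n)^{-3})$. The claim follows from the case $d=2$ and (8).

For $d\ge4$, use Lemma 11 with $b=3$ and $y=\ln_{d-3}n$. Both $\ln_2\lceil y^4\rceil$ and $\ln_2\sqrt y$ are asymptotic to $\ln_2y=\ln_{d-1}n$. The claim follows from the case $d=3$ and (8). The error bounds depend only on $y$, which gives uniformity. □

With Theorem 9, this shows that $\bar\rho_d(n)$ has the same order for every fixed $d\ge2$.

### 6.2. An optimal low complexity estimator

In a deep taxonomy, the loss arises in subsamples small enough for exhaustive search.

**Theorem 13** For every fixed $d\ge4$ there is a polynomial-time estimator $q$, not depending on $n$, with $\ln R^n(q)=(1+o(1))\rho_d(n)$.

**Proof** For a depth-two pattern $\psi$ of length $m$, let $\tilde p(\psi)$ be its largest probability under uniform sampling from a population of $m^2$ individuals. Then $\hat p/2\le\tilde p\le\hat p$. Indeed, draw the population from any source. With probability at least $1/2$, the $m$ sampled individuals are distinct, and they then form an i.i.d. sample from that source. By (1), $\tilde p$ can be tabulated in time $e^{O(m^2)}$.

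Normalize $\tilde p$. Its marginals, extended by zero beyond length $m$, form a potential $X_m$. Put
$$V_k=\frac12W^{(2)}+\frac12\sum_{m=1}^k\frac{X_m}{m(m+1)}.$$
Apply Theorem 7 for $m\le k$ and Theorem 4 for $m>k$. Uniformly in $k\ge2$, as $m\to\infty$,
$$\eta(V_k,m)\le(1+o(1))\beta(\ln m)+O((\ln k)^{-1/4}).$$

Mix the potentials $\mathcal G^{d-2}V_k$ with weights $1/(k(k+1))$, delaying the $k$th by $2^{k^2}$. At length $n$ only those with $2^{k^2}<n$ are evaluated, so the running time is polynomial.

For the analysis take $k=\lfloor\sqrt{(\ln n)/2}\rfloor$. Its weight and delay cost $O(\sqrt n\ln n)$. Apply (4) a total of $d-2$ times. The sizes reached at depth two are $\Omega(\ln_{d-2}n)$, so by (8),
$$\tfrac1n\ln R^n(q)\le(1+o(1))\beta(\ln_{d-1}n)+O\big((\ln_2n)^{-1/4}+(\ln_{d-3}n)^{-1/4}\big).$$
For $d\ge4$ the last term is $o((\ln_{d-1}n)^{-2})$. Theorem 12 completes the proof. □

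### 6.3. How many ranks a sample can support

We now let the depth vary with $n$. The least symbol attenuation is $Z_d(n)^{1/n}$.

**Theorem 14**

(i) For $d=d(n)$, we have $Z_d(n)^{1/n}\to1$ if and only if $\ln^*n-d\to\infty$.

(ii) For all $n\ge2$ and $1\le d\le n$, with absolute implied constants,
$$Z_d(n)^{1/n}=\Theta\big(\max(1,\ d-\ln^*n)\big).$$

**Proof** (i) If $\ln^*n-d\to\infty$, then $\ln_{d-1}n\to\infty$ and Theorem 12 applies. The case $d=1$ follows from $\rho_1\le\rho_2$.

Conversely, suppose that $d\ge d':=\ln^*n-J$ along a subsequence, for some constant $J$. By enlarging $J$, we make $\ln_{d'-1}n$ large enough that Theorem 12 gives $\rho_{d'}(n)\ge\frac12n\beta(\ln_{d'-1}n)$. But $\ln_{d'-1}n$ is bounded above in terms of $J$. So $\rho_d(n)/n\ge\rho_{d'}(n)/n$ is bounded away from zero.

(ii) We first show that if $s\ge2$ and $b\ge2h^2$, where $h=\lceil\log_2s\rceil$, then
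$$\rho_b(s)\ge(s-1)\ln b-Cs.\tag{12}$$
Merge $s$ points into one group in $h$ rounds, pairing neighbouring groups in each round. There are $s-1$ merges, at most $s/2^{t-1}$ of them in round $t$.

Give round $t$ an interval of $\lfloor b/(2t^2)\rfloor\ge b/(4t^2)$ values in $\{0,\dots,b\}$. Take the intervals disjoint, with later rounds receiving smaller values. Label each merge from its interval. Let two points agree at exactly as many ranks as the label of the merge that joins them.

The resulting shape determines the labelled binary tree up to exchanging children. It therefore arises from at most $2^{s-1}$ labellings. Since $\sum_t2^{-t}\ln(4t^2)$ converges, $T_b(s)\ge b^{s-1}e^{-Cs}$, and (1) gives (12).

Put $k=d-\ln^*n$. We show that $\rho_d(n)/n=\ln k+O(1)$ when $k$ is at least a large constant $k_0$. The upper bound will not use $d\le n$, so the case $k<k_0$ then follows from monotonicity in $d$.

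If $\ln n<k^{1/5}$, then $k\le d\le2k$. The upper bound follows from (1). The lower bound follows from (12) with $s=n$ and $b=d$, since $(\ln d)/n\le1$.

Otherwise let $j\ge1$ be the largest index with $y=\ln_jn\ge k^{1/5}$. Then $y<\exp(k^{1/5})$, and $b=d-j=k+\ln^*y$ satisfies $k\le b\le2k\le y^6$. So Lemma 11 applies. Its upper bound is at most $\ln k+O(1)$, by (1). For its lower bound, $s=\lceil y^4\rceil$ has $h=O(k^{1/5})$ and $s\ge k^{4/5}$. Hence (12) gives $\rho_b(s)/s\ge\ln k-O(1)$. □

## 7. Examples

Suppose we have met $k$ genera exactly twice, and each time both animals were of the same species. One further genus has been met once. Given that it recurs, will its species be the same? A rank-by-rank estimator offers fixed odds, however large $k$ is. Formula (3), with $s\ge2$ and $k\ge c$, offers odds of $k+1$ to $c$. Had all $k$ pairs consisted of different species, these odds would be reversed.

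The proofs also identify hardest samples. At depth two they consist of equally common genera of $\Theta(\ln^3n)$ animals each. Much smaller genera have so few distinguishable compositions that the estimator can learn them from one another. Much larger genera hold enough animals to be learned separately at a lower cost per animal. At depth three, the same configuration reappears inside each family of slightly more than $\ln n$ animals, and every further rank repeats the construction one logarithm lower.
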